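# A Counting Proof of Two Kernel-based Screening Theorems, with Explicit Dependence on the Kernel Variances

Claude

*Autonomous unpublished manuscript*

**Abstract:** Shi, Li, Li, Pan and Wang (2026) stated deviation bounds, sure screening and ranking consistency for feature screening by kernel correlation and by partial kernel correlation. We give a short, self-contained proof with the same rates, under their tail, signal and separation assumptions. The probabilistic work is a single count of overlapping index quadruples, so no truncation, blocking or external concentration inequality is needed. Our constants depend explicitly on a lower bound for the nonzero kernel variances, including the residual variances in the partial case. To obtain constants free of the sample size, and ranking consistency, we require this bound to be uniform in the sample size. The original statements omit this proviso, and we show by counterexample that they are false without it.

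**Key words and phrases:** Feature screening, kernel correlation, partial kernel correlation, ranking consistency, U-statistic.

## 1. Introduction

Marginal screening, introduced by Fan and Lv (2008), ranks a large number of predictors by their association with a response. Shi et al. (2026) proposed ranking by kernel correlation (kCor), or by partial kernel correlation (pkCor) when confounders are present. The procedures are called KC-SIS and PKC-SIS. Their main result, Theorem 1, gives a deviation bound, sure screening and ranking consistency for KC-SIS. Their Theorem 2 is the analogue for PKC-SIS.

Such results face two difficulties. The sample coefficient is a ratio with a random denominator, and it is built from dependent summands that need not have a moment generating function. For distance correlation, Li, Zhong and Zhu (2012) split the covariance into three statistics and truncate each one. They treat the bounded parts by the permutation blocking and exponential lemma of Hoeffding (1963), and estimate the remainders separately. The two-term bound of Shi et al. (2026) has the form that this method produces. Their supplement was not available to us, so our comparisons are with the proofs cited here.

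Shorter arguments exist under stronger tail conditions. Cortes, Mohri and Rostamizadeh (2012) treat a biased version of kCor for bounded kernels by McDiarmid's inequality. Ke (2026) treats bounded or sub-Gaussian summands by edge coloring. For the tails considered here, the shortest route we know combines Hoeffding's blocking with the sub-Weibull inequality of Kuchibhotla and Chakrabortty (2022); see Pitcan (2017, Remark 4.6). That route leaves the main estimate to the cited inequality.

The present proof is simpler in three respects. First, one counting argument replaces both the blocking and the concentration inequality for independent sums. Second, nothing is truncated, and the parameter $\gamma$ in the theorems enters only through a one-line identity. Third, one deterministic inequality handles the denominator, even when its sample value is zero, and a second application of it handles pkCor. The tools are the inequalities of Hölder, Minkowski and Markov, and the Borel–Cantelli lemma.

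Several ingredients are known. Proposition 1 is the U-statistic representation of Song et al. (2012), in the product form used by Kim, Balakrishnan and Wasserman (2022) and Schrab et al. (2022); see also Zhang (2026, Theorem 3.2). The ratio inequality is a variant of a computation in Cortes, Mohri and Rostamizadeh (2012, Section 4.1). Up to its constant, Lemma 1 also follows from blocking and the Marcinkiewicz–Zygmund inequality, and passing from moments to tails is standard. Expanding a moment and discarding terms with an isolated tuple is classical for moments of fixed order (Grams and Serfling, 1973; Serfling, 1980, Section 5.2). The step we have not seen elsewhere is the "earlier or later" count in Lemma 1, which gives the required growth in the order of the moment.

The original statements need one correction. If their constants are to be free of $n$, they fail when kernel variances may approach zero, and so does ranking consistency. We prove parts (1) and (2) of both theorems under the original assumptions, with the dependence on the variances displayed. When the nonzero variances stay away from zero, we obtain all three parts with constants free of $n$, for the full range of parameters.

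Section 2 describes the coefficients, and Section 3 states the theorems. Section 4 gives the counterexamples, and Section 5 concludes. The proofs are in the Supplementary Materials that follow Section 5.

## 2. Kernel-based Coefficients as Inner Products

Throughout, the sample consists of $n\ge4$ independent and identically distributed observations, and $\|\xi\|_r=(E|\xi|^r)^{1/r}$. Each variable $U$ carries a nonrandom, measurable, symmetric, positive semidefinite kernel $k$ with $E\{k(U,U)^2\}<\infty$. This moment condition follows from the assumptions of Section 3. We write $A$ and $R$ for the quantities denoted by $\mathcal A^2$ and $\mathcal R^2$ in Shi et al. (2026). For $y,z\ge0$, put
$$
\rho(x;y,z)=\begin{cases}x/\sqrt{yz},&yz>0,\\0,&yz=0.\end{cases}
$$

### 2.1 The marginal coefficients

Given observations $(u_i,v_i)$ of $(U,V)$, let $g_{il}=k_\phi(u_i,u_l)$ and $s_{il}=k_\psi(v_i,v_l)$. The squared kernel covariance is
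$$
A(U,V)=E(g_{12}s_{12}-2g_{12}s_{13}+g_{12}s_{34}).
$$
Its estimator uses the U-centering of Székely and Rizzo (2014). With $g_{i\cdot}=\sum_{l\ne i}g_{il}$ and $g_{\cdot\cdot}=\sum_i g_{i\cdot}$, set
$$
\tilde g_{il}=g_{il}-\frac{g_{i\cdot}+g_{l\cdot}}{n-2}+\frac{g_{\cdot\cdot}}{(n-1)(n-2)}\quad(i\ne l),
\qquad
\widehat A(U,V)=\frac{\sum_{i\ne l}\tilde g_{il}\tilde s_{il}}{n(n-3)},
$$
where $\tilde s$ is formed in the same way. The kernel variance is $A(U)=A(U,U)$, and the squared kCor is
$$
R_{UV}=\rho\{A(U,V);A(U),A(V)\}.
$$
Replacing $A$ by $\widehat A$ gives $\widehat R_{UV}$.

For an ordered quadruple $I=(i_1,i_2,i_3,i_4)$ of distinct indices in $\{1,\dots,n\}$, define
$$
d_U(I)=\tfrac12(g_{i_1i_3}-g_{i_1i_4}-g_{i_2i_3}+g_{i_2i_4}),
$$
and define $d_V(I)$ from $s$ likewise. Let $\operatorname{ave}_I$ denote the average over all such quadruples.

**Proposition 1.** *For every $I$, $A(U,V)=E\{d_U(I)d_V(I)\}$. Moreover, $\widehat A(U,V)=\operatorname{ave}_I d_U(I)d_V(I)$.*

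Thus $A$ and $\widehat A$ are inner products of $d_U$ and $d_V$, and $R_{UV}$ and $\widehat R_{UV}$ lie in $[-1,1]$.

### 2.2 The partial coefficients

For a confounder $W$, the pkCor is
$$
\mathcal Q(U,V;W)=\rho\big(R_{UV}-R_{UW}R_{VW};\,1-R_{UW}^2,\,1-R_{VW}^2\big).\tag{2.1}
$$
Replacing $R$ by $\widehat R$ gives $\widehat{\mathcal Q}$. This is the original definition, extended by zero when $\widehat R_{UW}$ or $\widehat R_{VW}$ equals $-1$. The next result bounds the errors of both coefficients by those of the covariances.

**Proposition 2.** *Let $\kappa>0$.*

*(a) Suppose that each of $A(U)$ and $A(V)$ is zero or at least $\kappa$. Let $\Delta$ be the largest of the three errors $|\widehat A-A|$ for the pairs $(U,U)$, $(U,V)$ and $(V,V)$. Then $|\widehat R_{UV}-R_{UV}|\le2\Delta/\kappa$ almost surely.*

*(b) Suppose that each of $A(U)$, $A(V)$, $A(W)$, $1-R_{UW}^2$ and $1-R_{VW}^2$ is zero or at least $\kappa$. Let $\Delta$ be the largest of the six errors $|\widehat A-A|$ for pairs from $U,V,W$. Then $|\widehat{\mathcal Q}^2-\mathcal Q^2|\le24\Delta/\kappa^2$ almost surely.*

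## 3. Sure Screening and Ranking Consistency

### 3.1 Guarantees for screening by kCor

Let $X=(X_1,\dots,X_p)^\top$ be the predictor and $Y$ the $m$-dimensional response. The dimensions and the distribution may vary with $n$. Let $\mathcal G$ index the predictors on which the conditional distribution of $Y$ given $X$ depends. Let $\bar{\mathcal G}$ be its complement and $s=|\mathcal G|$. Write
$$
R_j=R_{X_jY},\qquad \widehat R_j=\widehat R_{X_jY},\qquad \widehat{\mathcal G}=\{j:\widehat R_j\ge cn^{-\tau}\}.
$$
The assumptions are those of Shi et al. (2026), with the same numbers. The separation assumptions are needed only along the sequence of models considered.

**Assumption 1.** There are constants $t,\varpi>0$ and $K<\infty$ such that, for all $n$ and $j$,
$$
E\exp\{t\,k_\phi(X_j,X_j)^{2\varpi}\}\le K,\qquad E\exp\{t\,k_\psi(Y,Y)^{2\varpi}\}\le K.
$$

**Assumption 2.** For some constants $c>0$ and $0<\tau<1/2$, $\min_{j\in\mathcal G}R_j\ge2cn^{-\tau}$.

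**Assumption 3.** For some $c'>0$, $\liminf_{n\to\infty}(\min_{j\in\mathcal G}R_j-\max_{j\in\bar{\mathcal G}}R_j)\ge c'$.

Call $\kappa>0$ a *variance floor* if each of $A(Y),A(X_1),\dots,A(X_p)$ is zero or at least $\kappa$.

**Remark 1.** A variance floor exists for every $n$, because the list is finite. The proviso discussed in Section 1 is that one floor serves for all $n$. The constants below are then free of $n$, $p$ and $m$.

**Theorem 1.** *Suppose that Assumption 1 holds, let $\kappa$ be a variance floor, and put $\theta=\varpi/(\varpi+2)$. There is $b>0$, depending only on $t$, $K$ and $\varpi$, such that for all $j$ and $\varepsilon>0$,*
$$
P(|\widehat R_j-R_j|\ge\varepsilon)\le3e^2\exp\{-b(n\kappa^2\varepsilon^2)^\theta\}.\tag{3.1}
$$
*Let $c,\tau,\gamma>0$ with $1-2\gamma-2\tau>0$. Put $c_1=c_3=3e^2$, $c_2=c_4=b(c\kappa)^{2\theta}$ and*
$$
\delta_n=c_1\exp(-c_2n^{1-2\gamma-2\tau})+c_3\exp(-c_4n^{\gamma\varpi}).
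$$

*(1) We have $P(\max_{1\le j\le p}|\widehat R_j-R_j|\ge cn^{-\tau})\le p\,\delta_n$.*

*(2) [Sure Screening] If Assumption 2 holds with these $c$ and $\tau$, then $P(\mathcal G\subseteq\widehat{\mathcal G})\ge1-s\,\delta_n$.*

*(3) [Ranking Consistency] Suppose that Assumption 3 holds, that $\kappa$ does not depend on $n$, and that $\log p=o(n^\nu)$ with $0<\nu<\min\{1-2\gamma-2\tau,\gamma\varpi\}$. Then*
$$
\liminf_{n\to\infty}\Big(\min_{j\in\mathcal G}\widehat R_j-\max_{j\in\bar{\mathcal G}}\widehat R_j\Big)\ge c'>0\quad\text{almost surely.}
$$

**Remark 2.** The bounds hold for every $n\ge4$, and part (3) gives $c'$ where the original statement has $0$. With a fixed floor, (3.1) permits $\log p=o\{n^{(1-2\tau)\varpi/(\varpi+2)}\}$, the dimensionality reported by Shi et al. (2026).

### 3.2 Guarantees for screening by pkCor

Let $Z$ be a confounder with kernel $k_\eta$. Write $Q_j=\mathcal Q(X_j,Y;Z)^2$ and $\widehat Q_j=\widehat{\mathcal Q}(X_j,Y;Z)^2$, and set
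$$
\mathcal G_z=\{j:Q_j\ne0\},\qquad s_z=|\mathcal G_z|,\qquad \widehat{\mathcal G}_z=\{j:\widehat Q_j\ge c_zn^{-\tau_z}\}.
$$

**Assumption 4.** For some constants $t_z,\varpi_z>0$ and $K_z<\infty$, $E\exp\{t_zk_\eta(Z,Z)^{2\varpi_z}\}\le K_z$.

**Assumption 5.** For some constants $c_z>0$ and $0<\tau_z<1/2$, $\min_{j\in\mathcal G_z}Q_j\ge2c_zn^{-\tau_z}$.

**Assumption 6.** For some $c''>0$, $\liminf_{n\to\infty}(\min_{j\in\mathcal G_z}Q_j-\max_{j\notin\mathcal G_z}Q_j)\ge c''$.

Call $\kappa_z>0$ a *partial variance floor* if, for every $j$, each of the kernel variances $A(X_j)$, $A(Y)$, $A(Z)$ and the residual variances $1-R_{X_jZ}^2$, $1-R_{YZ}^2$ is zero or at least $\kappa_z$.

**Theorem 2.** *Suppose that Assumptions 1 and 4 hold, and let $\kappa_z$ be a partial variance floor. Put $\varpi^*=\min\{\varpi,\varpi_z\}$ and $\theta_z=\varpi^*/(\varpi^*+2)$. There is $b_z>0$, depending only on the constants in those two assumptions, such that for all $j$ and $\varepsilon>0$,*
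$$
P(|\widehat Q_j-Q_j|\ge\varepsilon)\le6e^2\exp\{-b_z(n\kappa_z^4\varepsilon^2)^{\theta_z}\}.\tag{3.2}
$$
*Let $c_z,\tau_z,\gamma_z>0$ with $1-2\gamma_z-2\tau_z>0$. Put $c_1^*=c_3^*=6e^2$, $c_2^*=c_4^*=b_z(c_z\kappa_z^2)^{2\theta_z}$ and*
$$
\delta_n^*=c_1^*\exp(-c_2^*n^{1-2\gamma_z-2\tau_z})+c_3^*\exp(-c_4^*n^{\gamma_z\varpi^*}).
$$

*(1) We have $P(\max_{1\le j\le p}|\widehat Q_j-Q_j|\ge c_zn^{-\tau_z})\le p\,\delta_n^*$.*

*(2) [Sure Screening] If Assumption 5 holds with these $c_z$ and $\tau_z$, then $P(\mathcal G_z\subseteq\widehat{\mathcal G}_z)\ge1-s_z\delta_n^*$.*

*(3) [Ranking Consistency] Suppose that Assumption 6 holds, that $\kappa_z$ does not depend on $n$, and that $\log p=o(n^{\nu_z})$ with $0<\nu_z<\min\{1-2\gamma_z-2\tau_z,\gamma_z\varpi^*\}$. Then*
$$
\liminf_{n\to\infty}\Big(\min_{j\in\mathcal G_z}\widehat Q_j-\max_{j\notin\mathcal G_z}\widehat Q_j\Big)\ge c''>0\quad\text{almost surely.}
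$$

## 4. Counterexamples without a Common Variance Floor

These examples show that Assumptions 1–6 alone give neither constants free of $n$ nor ranking consistency. They are not used in the proofs. All kernels are Gaussian with a fixed bandwidth, so Assumptions 1 and 4 hold.

If $U$ takes two values, then $d_U(I)$ is a fixed positive multiple of $(u_{i_1}-u_{i_2})(u_{i_3}-u_{i_4})$. By Proposition 1, $R_{UV}$ is therefore the squared Pearson correlation when $U$ and $V$ are binary.

### 4.1 Vanishing kernel variances

**Example 1.** Let $p=n^3$, and let $X_1,\dots,X_p$ be independent Bernoulli$(1/n)$ variables. Let $Y=X_1B$, where $B$ is an independent Bernoulli$(1/2)$ variable. Padding $Y$ with zeros allows any $m$. Then $\mathcal G=\{1\}$, $R_1=(n-1)/(2n-1)\ge3/7$, and $R_j=0$ for $j\ge2$. Assumptions 2 and 3 hold with $c=1/5$ and $c'=1/2$.

With probability $(1-1/n)^n\ge1/4$, all observations of $X_1$ are zero, and then $\widehat R_1=0$. Fixed constants $c_1,\dots,c_4$ would give $p\delta_n\to0$. Hence parts (1) and (2) fail for every such choice.

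For part (3), consider the event that exactly three observations have $X_1=1$ and exactly two have $Y=1$. Its probability tends to $1/(16e)$. On this event, counting the nonzero terms in Proposition 1 gives, for $n\ge5$,
$$
\widehat R_1=\frac{8(n-3)(n-4)}{\sqrt{24(n-3)(n-4)\cdot8(n-2)(n-3)}}<\frac1{\sqrt3}.
$$
Given such a sample of $(X_1,Y)$, each other predictor independently matches $Y$ on all observations with probability at least $1/(4n^2)$. Since $p=n^3$, some inactive predictor has $\widehat R_j=1$ with conditional probability tending to one.

Any events $E_n$ satisfy $P(E_n\text{ infinitely often})\ge\limsup_nP(E_n)$. The lower limit in part (3) is therefore at most $3^{-1/2}-1<0$ with positive probability.

If $Z$ is constant, then $Q_j=R_j^2$ and $\widehat Q_j=\widehat R_j^2$, and Assumptions 5 and 6 hold. The same example thus applies to all three parts of Theorem 2.

**Example 2.** Part (1) can fail even for one fixed sequence of variables. Let $Y$ be Bernoulli$(1/2)$ and $B_j$ be Bernoulli$\{1/(j+1)\}$, all independent, and put $X_j=B_j+\epsilon_jY$. By continuity, $\epsilon_j>0$ can be chosen so small that $R_j\le1/2$. Take $p=n$. With probability tending to $1/e$, all observations of $B_n$ vanish and $Y$ takes each value at least twice. Then $\widehat R_n=1$, so $\widehat R_n-R_n\ge1/2$.

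### 4.2 Vanishing residual variances

**Example 3.** Let $Z,X_2,\dots,X_n$ be Bernoulli$(1/2)$ and $B$ be Bernoulli$(1/n)$, all independent. Put $p=n$ and $X_1=Y=|Z-B|$. The kernel variances are positive and free of $n$. Since $R_{YZ}=(1-2/n)^2<1$, we have $Q_1=1$, while $Q_j=0$ for $j\ge2$. With probability at least $1/4$, the samples of $X_1$, $Y$ and $Z$ coincide, and then $\widehat Q_1=0$. Thus the residual variances cannot be left out of the definition of $\kappa_z$.

## 5. Concluding Remarks

Both screening theorems follow from writing the sample kernel covariance as an inner product over quadruples. Being an inner product, it yields correlations that are stable under perturbation. Being an average over quadruples, it has moments that can be bounded by counting overlaps. The argument covers every $\varpi>0$ and does not require characteristic kernels. It assumes nonrandom kernels, so bandwidths chosen from the same data would need a separate treatment.

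## Supplementary Materials

### S1. Proofs of the propositions

**Proof of Proposition 1.** Expand $4d_U(I)d_V(I)$ into sixteen products. The two index pairs coincide in four of them, share one index in eight, and are disjoint in four. The respective signs are $+$, $-$ and $+$. By symmetry,
$$
\operatorname{ave}_I d_U(I)d_V(I)=\operatorname{ave}_I\big(g_{i_1i_2}s_{i_1i_2}-2g_{i_1i_2}s_{i_1i_3}+g_{i_1i_2}s_{i_3i_4}\big).\tag{S.1}
$$
Taking expectations proves the first claim.

Identity (S.1) holds for any symmetric arrays. Replacing $g,s$ by $\tilde g,\tilde s$ leaves $d_U,d_V$ unchanged, because the centering terms cancel. Direct summation gives $\sum_{l\ne i}\tilde s_{il}=0$. Put $T=\sum_{i\ne l}\tilde g_{il}\tilde s_{il}$. Summing over the last index first shows that $\tilde g_{i_1i_2}\tilde s_{i_1i_3}$ sums to $-T$ over distinct triples, and hence that $\tilde g_{i_1i_2}\tilde s_{i_3i_4}$ sums to $2T$ over distinct quadruples. So (S.1) equals
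$$
\frac{T}{n(n-1)}\Big\{1+\frac2{n-2}+\frac2{(n-2)(n-3)}\Big\}=\frac T{n(n-3)}.\qquad\square
$$

**Proof of Proposition 2.** Call $(x;y,z)$ *admissible* if $y,z\ge0$ and $x^2\le yz$. Suppose that two admissible triples differ by at most $\delta$ in each entry, and that $y,z\ge\kappa$. Write $\rho=\rho(x;y,z)$ and $\hat\rho=\rho(\hat x;\hat y,\hat z)$. We have $\hat x=\hat\rho\sqrt{\hat y\hat z}$, even if $\hat y\hat z=0$. Therefore
$$
|\hat\rho-\rho|=\bigg|\hat\rho\Big(1-\sqrt{\frac{\hat y}{y}\cdot\frac{\hat z}{z}}\Big)+\frac{\hat x-x}{\sqrt{yz}}\bigg|\le\frac{2\delta}\kappa,\tag{S.2}
$$
because $|\hat\rho|\le1$ and the geometric mean of $\hat y/y$ and $\hat z/z$ lies between them, hence within $\delta/\kappa$ of $1$.

(a) The triples defining $R_{UV}$ and $\widehat R_{UV}$ are admissible by Proposition 1 and the Cauchy–Schwarz inequality. If $A(U),A(V)\ge\kappa$, apply (S.2). If, say, $A(U)=0$, then almost surely $d_U(I)=0$ for all $I$, so $\widehat R_{UV}=R_{UV}=0$.

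(b) Normalize $d_U,d_V,d_W$ to unit vectors $e_U,e_V,e_W$, replacing any zero vector by a new unit vector orthogonal to the others. The triple in (2.1) consists of the inner product and the squared norms of $e_U-R_{UW}e_W$ and $e_V-R_{VW}e_W$, so it is admissible. The same holds for the sample triple. By (a), the two triples differ by at most $6\Delta/\kappa$ in each entry. If both residual variances are at least $\kappa$, then (S.2) gives
$$
|\widehat{\mathcal Q}^2-\mathcal Q^2|\le2|\widehat{\mathcal Q}-\mathcal Q|\le24\Delta/\kappa^2.
$$
If, say, $R_{UW}^2=1$, then $d_U$ is almost surely a fixed nonzero multiple of $d_W$. Hence either $\widehat R_{UW}^2=1$, or $d_U$ vanishes on the sample and $\widehat R_{UV}=\widehat R_{UW}=0$. In both cases $\widehat{\mathcal Q}=0=\mathcal Q$. $\square$

### S2. A counting lemma

**Lemma 1.** *Let $D_1,\dots,D_n$ be independent and identically distributed, and let $h_I=h(D_{i_1},\dots,D_{i_4})$ have mean zero. For every even $r\ge2$ with $\|h_I\|_r<\infty$,*
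$$
\|\operatorname{ave}_Ih_I\|_r\le8\sqrt{r/n}\;\|h_I\|_r.
$$

**Proof.** The moment $E(\operatorname{ave}_Ih_I)^r$ is the average of $E(h_{I_1}\cdots h_{I_r})$ over all $I_1,\dots,I_r$. Each term is at most $\|h_I\|_r^r$ by Hölder's inequality. It vanishes, by independence, if some quadruple shares no index with the others. So it suffices to show that, for independent uniformly chosen $I_1,\dots,I_r$, the probability that each meets another is at most $(64r/n)^{r/2}$.

If each meets another, then at least $r/2$ of them meet an earlier one, or at least $r/2$ meet a later one. These two events are equally likely, by reversing the order. The predecessors of $I_a$ cover at most $4r$ indices, so, given them, $I_a$ meets one of them with probability at most $16r/n$. A union bound over the sets of $r/2$ positions, with successive conditioning, bounds the required probability by
$$
2\binom r{r/2}\Big(\frac{16r}n\Big)^{r/2}\le2^r\Big(\frac{16r}n\Big)^{r/2}=\Big(\frac{64r}n\Big)^{r/2}.\qquad\square
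$$

### S3. Proofs of the theorems

**Proof of Theorem 1.** Let $U,V\in\{X_j,Y\}$, and let $r\ge2$ be even. Use $x^a\le a^ae^x$ with $x=t g_{11}^{2\varpi}$ and $a=r/\varpi$. Since $K\ge1$, Assumption 1 gives
$$
\|g_{11}\|_{2r}^2\le Mr^{1/\varpi},\qquad M=K(t\varpi)^{-1/\varpi},\tag{S.3}
$$
and the same holds for $s_{11}$. Positive semidefiniteness gives $|g_{il}|\le(g_{ii}+g_{ll})/2$. Hence $\|d_U(I)\|_{2r}\le2\|g_{11}\|_{2r}$ and $\|d_U(I)d_V(I)\|_r\le4Mr^{1/\varpi}$. Centering at most doubles this norm. Proposition 1 and Lemma 1, with $h_I=d_U(I)d_V(I)-A(U,V)$, now yield
$$
\|\widehat A(U,V)-A(U,V)\|_r\le64M\,r^{1/2+1/\varpi}n^{-1/2}=64M\,r^{1/(2\theta)}n^{-1/2}.
$$

Put $L=\{\sqrt n\,\varepsilon/(64eM)\}^{2\theta}$. If $L\ge2$, take the largest even $r\le L$. The last norm is then at most $\varepsilon/e$, and $r>L-2$, so Markov's inequality gives
$$
P\{|\widehat A(U,V)-A(U,V)|\ge\varepsilon\}\le e^{2-L}.\tag{S.4}
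$$
This is trivial if $L<2$. Apply (S.4), with $\kappa\varepsilon/2$ in place of $\varepsilon$, to the three errors in Proposition 2(a). This proves (3.1) with $b=(128eM)^{-2\theta}$.

Now take $\varepsilon=cn^{-\tau}$. Because $(1-\theta)\varpi=2\theta$,
$$
(1-2\tau)\theta=\theta(1-2\gamma-2\tau)+(1-\theta)\gamma\varpi\ge\min\{1-2\gamma-2\tau,\gamma\varpi\}.
$$
Thus (3.1) implies $P(|\widehat R_j-R_j|\ge cn^{-\tau})\le\delta_n$ for each $j$.

(1) Sum this bound over $j=1,\dots,p$.

(2) Under Assumption 2, any $j\in\mathcal G\setminus\widehat{\mathcal G}$ has $|\widehat R_j-R_j|\ge cn^{-\tau}$. Sum over $j\in\mathcal G$.

(3) With $\kappa$ fixed, the condition on $p$ gives $\sum_np\,\delta_n<\infty$. By (1) and the Borel–Cantelli lemma, $\max_j|\widehat R_j-R_j|\to0$ almost surely. The sample and population gaps differ by at most twice this maximum, so Assumption 3 gives the claim. $\square$

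**Proof of Theorem 2.** By Assumptions 1 and 4, (S.3) holds for each of $X_j$, $Y$ and $Z$, with exponent $1/\varpi^*$ and constant
$$
M^*=\max\{M,\;K_z(t_z\varpi_z)^{-1/\varpi_z}\}.
$$
Hence (S.4), with $M^*$ and $\theta_z$, holds for all six pairs. Apply it with $\kappa_z^2\varepsilon/24$ in place of $\varepsilon$, and use Proposition 2(b). This proves (3.2) with $b_z=(1536eM^*)^{-2\theta_z}$.

The same identity for the exponents gives $P(|\widehat Q_j-Q_j|\ge c_zn^{-\tau_z})\le\delta_n^*$. Summing over all $j$ proves (1), and summing over $\mathcal G_z$ under Assumption 5 proves (2). In (3), $\sum_np\,\delta_n^*<\infty$, so $\max_j|\widehat Q_j-Q_j|\to0$ almost surely, and Assumption 6 completes the proof. $\square$
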